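# Consistency of Optimal Transport Filtering by Monotone Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem behind the optimal transport (OT) filter of Al-Jarrah, Jin, Hosseini and Taghvaei: a max-min problem has an essentially unique solution, whose map transports the prior optimally to the posterior. Existing proofs apply Brenier's theorem to each value of the observation and then assemble the solutions measurably. We give a short proof that needs neither step. Feasible pairs of dual potentials are stable under taking a maximum in one component and a minimum in the other. An optimal pair is therefore obtained as the pointwise upper and lower limit of a minimizing sequence, and it is automatically measurable in the observation. The proof uses only integration theory and basic properties of convex functions. The accompanying error bound follows from one midpoint inequality.

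## 1. Introduction

Our subject is the conditioning step of a nonlinear filter. A hidden state $X\in\mathbb R^n$ and an observation $Y\in\mathbb R^m$ are generated by
$$X\sim\pi,\qquad Y\sim h(\cdot\mid X),$$
and the task is to sample from the posterior $\pi_y$, the conditional law of $X$ given $Y=y$.

Transport-based filters do this by moving prior samples with a map $T(\cdot,y)$. Building on Taghvaei & Hosseini (2022), Al-Jarrah et al. (2024), abbreviated AJHT below, learn this map from a max-min problem. Their consistency theorem (AJHT, Prop. 2.3) identifies its solution with the OT map from $\pi$ to $\pi_y$. Their stability theorem (AJHT, Prop. 2.4) controls the error of an approximate solution. The consistency proof combines the theorem of Brenier (1991), its conditional version by Carlier et al. (2016), and a Moreau–Yosida regularization argument. Later treatments are discussed in Sec. 4.

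We make two contributions. (1) We prove consistency (Prop. 2.1) without assuming any result from OT theory. The proof involves no transport plans, duality theorem, compactness argument, measurable selection or regularization, and it determines the whole solution set. (2) We derive the stability bound (Prop. 2.2), with the same constant, from the definition of strong convexity.

## 2. OT methodology

### 2.1 Conditioning with transport maps

Let $\bar X\sim\pi$ be independent of $(X,Y)$. Write $P_Y$ for the law of $Y$ and $P=\pi\otimes P_Y$ for the law of $(\bar X,Y)$. Given $Y=y$, the law of $T(\bar X,Y)$ is $T(\cdot,y)_\#\pi$. Hence $T(\cdot,y)_\#\pi=\pi_y$ for a.e. $y$ exactly when
$$\big(T(\bar X,Y),Y\big)\ \text{ has the same law as }\ (X,Y).\tag{1}$$

### 2.2 OT formulation

Let $c(z,x)=\frac12\|z-x\|^2$. The problem posed by AJHT is
$$\max_{f\in c\text{-Concave}_x}\ \min_{T}\ J(f,T),\tag{2}$$
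where $T:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is measurable and
$$J(f,T)=\mathbb E\big[f(X,Y)-f(T(\bar X,Y),Y)+c(T(\bar X,Y),\bar X)\big].$$

The class $c\text{-Concave}_x$ consists of the Borel functions $f:\mathbb R^n\times\mathbb R^m\to[-\infty,\infty)$ such that $f(X,Y)$ is integrable and $\frac12\|\cdot\|^2-f(\cdot,y)$ is convex for every $y$. Infinite values are allowed, as in AJHT (Appendix A.1). An expectation is read as $+\infty$ if the positive part is not integrable. A pair $(f,T)$ *solves* (2) if $f$ maximizes $\inf_S J(f,S)$ and $T$ attains this infimum.

**Proposition 2.1 (Consistency).** *Suppose that $\pi$ has a Lebesgue density, convex support and a finite second moment, and that each $\pi_y$ has a Lebesgue density. Then there is a pair $(\bar f,\bar T)$ with the following properties.*

*(i) It solves (2), and for a.e. $y$ the map $\bar T(\cdot,y)$ is the unique OT map from $\pi$ to $\pi_y$.*

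*(ii) An admissible pair $(f,T)$ solves (2) if and only if $T=\bar T$ $P$-a.e. and there is $k\in L^1(P_Y)$ such that, for a.e. $y$,*
$$f(\cdot,y)\le\bar f(\cdot,y)+k(y)\ \text{ on }\mathbb R^n,\quad\text{with equality }\pi_y\text{-a.e.}\tag{3}$$

*Sketch of proof.* Minimize $\mathbb E[u(\bar X,Y)+v(X,Y)]$ subject to $u(\bar X,Y)+v(X,Y)\ge\bar X^\top X$. If $(u_j,v_j)$ is a centered minimizing sequence with summable errors, then $(\limsup u_j,\liminf v_j)$ is a minimizer. One may take $u$ convex in $x$, and a first variation shows that $\bar T=\nabla_xu$ satisfies (1). Then $J(f,\bar T)$ does not depend on $f$, which gives a saddle point. Appendices B.1–B.3 contain the full proof. ∎

AJHT state uniqueness of $\bar f$ up to an additive constant. Part (ii) is the precise form of that assertion: the constant may depend on $y$, and equality holds almost everywhere under the posterior. Sec. 3 shows that both qualifications are necessary.

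For an approximate solution, let $J^*$ be the value of (2) and define the total optimality gap
$$\epsilon(f,T)=\big[J(f,T)-\inf_SJ(f,S)\big]+\big[J^*-\inf_SJ(f,S)\big],$$
which is $+\infty$ if the infimum is $-\infty$.

**Proposition 2.2 (Stability).** *Under the hypotheses of Prop. 2.1, let $(f,T)$ be admissible, with $\frac12\|\cdot\|^2-f(\cdot,y)$ $\alpha$-strongly convex for every $y$. Then*
$$\mathbb E\|T(\bar X,Y)-\bar T(\bar X,Y)\|^2\le\frac4\alpha\,\epsilon(f,T).$$

*Sketch of proof.* Test the inner infimum with $S=(T+\bar T)/2$; see Appendix B.4. ∎

## 3. Illustrative examples

These examples explain the form of the statements. The proofs do not depend on them.

**Example 3.1 (Freedom in the potential).** Adding $k(y)$ to $f$ never changes $J$. Next, let $X$ be uniform on $[0,1]$ and independent of $Y$. Both $f=0$ and $f(z,y)=-\operatorname{dist}(z,[0,1])$ solve (2) with $T(x,y)=x$. So equality in (3) cannot be required everywhere.

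**Example 3.2 (Bounded noise).** Let $X\sim N(0,1)$ and $Y=X+W$, with $W$ independent and uniform on $[-1,1]$. Suppose $(f,T)$ solves (2). By Step 3 of Appendix B.3, for a.e. $y$, almost every $x\in\mathbb R$ is a subgradient of $\frac12z^2-f(z,y)$ at the point $\bar T(x,y)\in[y-1,y+1]$. A finite convex function has bounded subgradients on bounded sets, so $f$ must take the value $-\infty$. Restricting (2) to real-valued $f$ leaves its value unchanged (Remark B.3), so the restricted problem has no solution here. In general, if a real-valued solution does exist, (3) shows that $\bar f(\cdot,y)$ is real-valued for a.e. $y$.

**Example 3.3 (Sharpness).** Let $X$ and $Y$ be independent, so that $\bar T(x,y)=x$ and $J^*=0$. Take $f(z,y)=b^\top z$ and $T(x,y)=x+2b$. Then $\alpha=1$, $J(f,T)=0$ and $\inf_SJ(f,S)=-\frac12\|b\|^2$. Both sides in Prop. 2.2 equal $4\|b\|^2$.

## 4. Comparison with existing proofs

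The existence of conditional Brenier maps and potentials is due to Carlier et al. (2016), who start from the unconditional theory. Hosseini et al. (2023) treat more general spaces and costs by selecting optimal plans measurably. The error analysis of Al-Jarrah et al. (2025) imports existence from these two papers. The review of Baptista et al. (2026, Thm. 3) also applies Brenier's theorem to each conditional, and identifies measurable gluing as the main technical step. Here Lemmas B.1 and B.2 replace both Brenier's theorem and the gluing, and their proofs would be essentially no shorter without $Y$.

Lemma B.1 rests on the lattice structure of the dual problem, which goes back to the assignment game of Shapley & Shubik (1971). Léger & Sylvestre (2025) use the associated submodularity to prove comparison principles. Dual attainment among measurable functions is itself classical; see Kellerer (1984) and Beiglböck & Schachermayer (2011). We do not know a reference for deducing it from the lattice structure and monotone convergence, although so elementary an argument may have been noticed before.

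The idea of Lemma B.2, that the push-forward condition is the Euler–Lagrange equation of the dual problem, is due to Gangbo (1994). We carry it out with an essential supremum under the posterior, which keeps every function jointly measurable.

The independence of $J(f,\bar T)$ from $f$ is used inside the stability proof of AJHT. Selitskiy & Millard (2026, Thm. 3), who credit McCann for the key idea, state it as a saddle-point property in the compact, unconditional setting. We use it in place of the regularization in AJHT (Prop. A.3).

Error bounds in terms of optimality gaps appear in Hütter & Rigollet (2021), Makkuva et al. (2020) and Rout et al. (2022). AJHT compare each of $T$ and $\bar T$ with an exact inner minimizer, using the duality between strong convexity and smoothness. The standard midpoint inequality makes that minimizer unnecessary.

## 5. Concluding remarks and limitations

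The consistency of the OT filter follows from monotone convergence, one first variation and a saddle-point identity. The construction is not an algorithm, and it does not estimate the gap $\epsilon(f,T)$ achieved by training. We have not revisited the comparison with importance sampling in AJHT (Prop. 2.7), whose lower bound is a separate application of the central limit theorem.

## Appendix A. Preliminaries on convex analysis

Let $w:\mathbb R^n\to(-\infty,\infty]$ be convex. We use the following textbook facts (Rockafellar, 1970, Thms. 10.4, 25.1 and 25.5). In the interior of its domain, $w$ is locally Lipschitz and differentiable Lebesgue-a.e. Its gradient is continuous on the set where it exists, and is the only subgradient there.

Let $\Omega$ be the interior of the support of $\pi$. The boundary of a convex set is Lebesgue-null, so $\pi(\Omega)=1$. Every set of full $\pi$-measure is dense in $\Omega$. We record three standard consequences.

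- **(C1)** *If $w$ is finite $\pi$-a.e., then it is finite on $\Omega$ and differentiable $\pi$-a.e.* The closure of its domain contains $\Omega$, and a convex set has the same interior as its closure.

- **(C2)** *If two such functions have equal gradients $\pi$-a.e., they differ by a constant on $\Omega$.* By density and continuity, the gradients agree wherever both exist in $\Omega$. The difference is thus locally Lipschitz on the connected set $\Omega$, with zero gradient Lebesgue-a.e.

- **(C3)** *If $w$ is finite on a set of positive Lebesgue measure, then $\inf_{\mathbb Q^n}w=\inf_{\mathbb R^n}w$.* The domain has nonempty interior, where $w$ is continuous. Any point $z$ of the domain can be approached along a segment from the interior, and convexity gives $\limsup w\le w(z)$ along it.

## Appendix B. Proofs of the theoretical results

### B.1 Optimal potentials

Call a pair $(u,v)$ of Borel functions on $\mathbb R^n\times\mathbb R^m$ *feasible* if $u(\bar X,Y)$ and $v(X,Y)$ are integrable and
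$$u(\bar X,Y)+v(X,Y)\ge\bar X^\top X\quad\text{a.s.}\tag{4}$$
Infinite values occur only on null sets and may be replaced by $0$. Abbreviate the two expectations by $\mathbb Eu$ and $\mathbb Ev$, and let $d$ be the infimum of $\mathbb Eu+\mathbb Ev$ over feasible pairs. It is finite, because $u=v=\frac12\|\cdot\|^2$ is feasible and $d\ge\mathbb E[\bar X^\top X]$.

**Lemma B.1.** *The infimum $d$ is attained.*

*Proof.* Let $e(u,v)=\mathbb Eu+\mathbb Ev-d\ge0$ be the excess of a feasible pair. If $(u,v)$ and $(u',v')$ are feasible, so are $(u\vee u',v\wedge v')$ and $(u\wedge u',v\vee v')$. The two new pairs have the same total excess as the two old ones. Therefore
$$e(u\vee u',\,v\wedge v')\le e(u,v)+e(u',v').\tag{5}$$

Choose feasible pairs with $e(u_j,v_j)\le2^{-j}$ for $j\ge1$. By moving a function of $y$ from $u_j$ to $v_j$, arrange that $\int u_j(x,y)\,\pi(dx)=0$ for a.e. $y$. Then $\mathbb Eu_j=0$, and averaging (4) over $\bar X$ gives
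$$v_j(X,Y)\ge\mathbb E[X]^\top X\quad\text{a.s.}\tag{6}$$

Set $U_i=\sup_{j\ge i}u_j$ and $V_i=\inf_{j\ge i}v_j$. By (6), $V_i(X,Y)$ is integrable. Iterating (5) and applying monotone convergence shows that $U_i(\bar X,Y)$ is integrable as well, and that $(U_i,V_i)$ is feasible with excess at most $2^{1-i}$.

The functions $U_i$ decrease and satisfy $\mathbb EU_i\ge\mathbb Eu_i=0$. The functions $V_i$ increase and satisfy $\mathbb EV_i\le d+1$. By monotone convergence, their limits form a feasible pair with excess zero. ∎

### B.2 The transport map

**Lemma B.2.** *There are a Borel function $u:\mathbb R^n\times\mathbb R^m\to(-\infty,\infty]$, convex in $x$ with $u(\bar X,Y)$ integrable, and a Borel map $\bar T$ satisfying (1), such that for a.e. $y$ one has $\bar T(\cdot,y)=\nabla_xu(\cdot,y)$ $\pi$-a.e.*

*Proof.* For a real-valued Borel function $v$, define
$$v^\sharp(x,y)=\operatorname*{ess\,sup}_{z\sim\pi_y}\ \big[x^\top z-v(z,y)\big].$$
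This function is convex in $x$. It is Borel, because $v^\sharp(x,y)>a$ means $\pi_y\{z:x^\top z-v(z,y)>a\}>0$. Given $(\bar X,Y)$, the law of $X$ is $\pi_Y$. Thus (4) is equivalent to $u\ge v^\sharp$ $P$-a.e.

Take a minimizer $(u,v)$ from Lemma B.1 with $v$ real-valued. The variable $v^\sharp(\bar X,Y)$ lies between $\bar X^\top X-v(X,Y)$ and $u(\bar X,Y)$, so it is integrable. We may therefore assume $u=v^\sharp$.

Let $G$ be the Borel set of those $y$ for which $u(\cdot,y)$ is finite $\pi$-a.e.; it has full measure. On $\Omega\times G$, let $\bar T$ be the vector of right partial derivatives of $u$ in $x$, and set $\bar T=0$ elsewhere. It is Borel, as a limit of difference quotients. By (C1), it equals the gradient $\pi$-a.e. for each $y\in G$.

Let $g$ be bounded and continuous, and put $u_t=(v-tg)^\sharp$ for $t>0$. Then $|u_t-u|\le t\sup|g|$ wherever $u$ is finite, so $(u_t,v-tg)$ is feasible. Minimality gives
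$$\mathbb E\,g(X,Y)\le\mathbb E\Big[\frac{u_t-u}{t}(\bar X,Y)\Big].\tag{7}$$

Fix $y\in G$ and omit it from the notation for functions. Let $x\in\Omega$ be a point where $p=\nabla u(x)$ exists. Then
$$\frac{u_t(x)-u(x)}t=\operatorname*{ess\,sup}_{z\sim\pi_y}\Big[g(z)-\frac{s(z)}t\Big],\qquad s(z):=u(x)+v(z)-x^\top z,$$
and $s\ge0$ $\pi_y$-a.e. Given $\delta>0$, choose $r>0$ so that the $2n$ coordinate vectors $\xi=\pm re_i$ satisfy $u(x+\xi)\le u(x)+\xi^\top p+r\delta/2$. For each of them, $v(z)\ge(x+\xi)^\top z-u(x+\xi)$ for $\pi_y$-a.e. $z$. Taking the best $\xi$ yields
$$s(z)\ge r\|z-p\|_\infty-r\delta/2\quad\text{for }\pi_y\text{-a.e. }z.$$
Consequently,
$$\frac{u_t(x)-u(x)}t\le\max\Big\{\sup_{\|z-p\|_\infty<\delta}g(z),\ \ \sup|g|-\frac{r\delta}{2t}\Big\}.$$
Letting $t\downarrow0$ and then $\delta\downarrow0$ shows that the upper limit of the quotient is at most $g(p)$.

The quotients are uniformly bounded, so Fatou's lemma along $t=1/j$ turns (7) into
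$$\mathbb E\,g(X,Y)\le\mathbb E\,g(\bar T(\bar X,Y),Y).$$
Applying this to $-g$ gives equality, which is (1). ∎

### B.3 Proof of Proposition 2.1

For admissible $f$, write $\phi=\frac12\|\cdot\|^2-f$. Then
$$J(f,T)=\mathbb Ef(X,Y)+\tfrac12\mathbb E\|X\|^2+\mathbb E\big[\phi(T(\bar X,Y),Y)-\bar X^\top T(\bar X,Y)\big].\tag{8}$$

**Step 1: A saddle point.** Take $u,\bar T,G$ from Appendix B.2. For $y\in G$, define
$$\bar\phi(z,y)=\sup_{x\in\Omega}\big[x^\top z-u(x,y)\big],\qquad\bar f(z,y)=\tfrac12\|z\|^2-\bar\phi(z,y),$$
and put $\bar f(\cdot,y)=0$ for $y\notin G$. The function $\bar\phi$ is convex in $z$. It is Borel, since by continuity the supremum may be restricted to rational $x$.

A concave function on an open convex set is maximal at a point of differentiability exactly when its gradient vanishes there. Hence, for $y\in G$ and $\pi$-a.e. $x$,
$$\bar\phi(z,y)-x^\top z\ge-u(x,y)\ \text{ for all }z,\quad\text{with equality iff }z=\bar T(x,y).\tag{9}$$
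By (1) and (9), $\bar\phi(X,Y)$ has the law of $\bar X^\top\bar T(\bar X,Y)-u(\bar X,Y)$. This is integrable because $\bar T(\bar X,Y)\sim\pi$ has a finite second moment. So $\bar f$ is admissible.

By (1), the two terms containing $f$ cancel in $J(f,\bar T)$. Together with (8) and (9), this gives, for all admissible $f$ and $T$,
$$J(f,\bar T)=\mathbb E\,c(\bar T(\bar X,Y),\bar X)=J(\bar f,\bar T)\le J(\bar f,T).\tag{10}$$
Thus $(\bar f,\bar T)$ solves (2), and the common value in (10) is $J^*$.

**Step 2: Optimality of the map.** For a.e. $y$ we have $\bar T(\cdot,y)_\#\pi=\pi_y$, and both $\bar\phi(\cdot,y)$ and $\|\cdot\|^2$ are $\pi_y$-integrable. For any $S$ with $S_\#\pi=\pi_y$, omitting $y$ from the functions,
$$\int\big[c(S,x)-c(\bar T,x)\big]\,d\pi=\int\Big[\big(\bar\phi(S)-x^\top S\big)-\big(\bar\phi(\bar T)-x^\top\bar T\big)\Big]\,d\pi,$$
since both sides equal $\int x^\top(\bar T-S)\,d\pi$. By (9), this is nonnegative and vanishes only if $S=\bar T$ $\pi$-a.e. This proves (i).

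**Step 3: Uniqueness.** Let $(f,T)$ solve (2). By (10), both $T$ and $\bar T$ minimize $J(f,\cdot)$, with finite value $J^*$. Let $S$ be either of them. For each $q\in\mathbb Q^n$,
$$\phi(S(x,y),y)-x^\top S(x,y)\le\phi(q,y)-x^\top q\quad P\text{-a.e.},$$
since otherwise replacing $S$ by $q$ where the inequality fails would lower (8). For a.e. $y$, the function $\phi(\cdot,y)$ is finite $\pi_y$-a.e., and $\pi_y$ has a density. By (C3), the inequality then holds simultaneously for all $q\in\mathbb R^n$.

Fix $y$ outside a null set, and consider the convex function $w(x)=\sup_z[x^\top z-\phi(z,y)]$. We have shown that, for $\pi$-a.e. $x$, this supremum is attained at both $T(x,y)$ and $\bar T(x,y)$. So $w(x)$ is finite and both points are subgradients of $w$ at $x$. By (C1),
$$T(\cdot,y)=\nabla w=\bar T(\cdot,y)=\nabla_xu(\cdot,y)\quad\pi\text{-a.e.}$$
By (C2), $w=u(\cdot,y)+k(y)$ on $\Omega$ for some number $k(y)$. Hence
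$$\phi(z,y)\ge\sup_{x\in\Omega}\big[x^\top z-w(x)\big]=\bar\phi(z,y)-k(y).$$
Equality holds at $z=\bar T(x,y)$ for $\pi$-a.e. $x$, and therefore $\pi_y$-a.e. This is (3). Moreover, $k(Y)=\mathbb E[(f-\bar f)(X,Y)\mid Y]$, so $k\in L^1(P_Y)$.

Conversely, (3) and (10) imply $J(f,S)\ge J(\bar f,S)\ge J^*=J(f,\bar T)$ for every $S$. Thus $(f,\bar T)$ solves (2). ∎

### B.4 Proof of Proposition 2.2

We may assume $\epsilon(f,T)<\infty$, so that $J(f,T)$ and $\inf_SJ(f,S)$ are finite. Strong convexity gives
$$\phi\Big(\frac{z+z'}2,y\Big)\le\frac12\phi(z,y)+\frac12\phi(z',y)-\frac\alpha8\|z-z'\|^2.$$
Insert this in (8), and use $J(f,\bar T)=J^*$ from (10):
$$\inf_SJ(f,S)\le J\Big(f,\frac{T+\bar T}2\Big)\le\frac12J(f,T)+\frac12J^*-\frac\alpha8\,\mathbb E\|T(\bar X,Y)-\bar T(\bar X,Y)\|^2.$$
Rearranging proves the bound. ∎

**Remark B.3 (used only in Example 3.2).** Real-valued potentials approach the value $J^*$. For $y\in G$ and large $R$, set
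$$\phi_R(z,y)=\max\Big\{\sup_{x\in\Omega,\ \|x\|<R}\big[x^\top z-u(x,y)\big],\ \tfrac12\|z\|^2-R\Big\},\qquad f_R=\tfrac12\|\cdot\|^2-\phi_R,$$
and let $f_R(\cdot,y)=0$ for $y\notin G$. This function is finite, since $u(\cdot,y)$ has an affine minorant. It is admissible, since $\frac12\|z\|^2-R\le\phi_R\le\bar\phi\vee(\frac12\|z\|^2-R)$. The upper bound also gives $\liminf_R\mathbb Ef_R(X,Y)\ge\mathbb E\bar f(X,Y)$. For $x\in\Omega$, the quantity $\phi_R(z,y)-x^\top z$ is at least $-u(x,y)$ if $\|x\|<R$, and at least $-\frac12\|x\|^2-\|x\|$ otherwise. By (8), (9) and dominated convergence, $\liminf_R\inf_SJ(f_R,S)\ge J^*$.
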